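# A short consistency proof for a two-stage probit estimator of price sensitivity, with a corrected rate

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Alley, Biggs, Hariss, Herrmann, Li and Perakis estimate heterogeneous price sensitivity from a probit likelihood that contains three machine-learned regressions. The main theorem of their working paper asserts identification, consistency, and an error of order $o_p(n^{-1/2})$. **Academic/practical relevance:** Its proof passes through an oracle estimator and two uniform convergence arguments. We give a direct proof of identification and consistency that needs none of these. **Methodology:** Each observation depends on the first stage through only six real numbers. We let these numbers vary with the parameter inside Wald's covering argument. **Results:** Identification and parameter consistency hold under the original assumptions, read with a relevant instrument and almost-sure identifiability. Consistency is uniform in the covariates when the treatment model is jointly continuous. The original proof uses these readings implicitly. The asserted rate is false, even when the three regressions are known. Under added smoothness and nonsingularity conditions, we prove the sharp rate $O_p(n^{-1/2}+\gamma_n)$, where $\gamma_n$ is the uniform first-stage error. **Managerial implications:** Uniformly consistent learners suffice for consistency, but their bias can reach the estimated price sensitivity at first order.

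*Keywords:* Heterogeneous Treatment Effects, Probit Models, Two-Step Estimation, Consistency

## 1. Introduction

A ticket's price is set by a seller who may know more about demand than the analyst does. Alley et al. (2023) address this with an instrumental variable probit model and a two-stage estimator. Their Theorem 1 is the statistical guarantee for that estimator. (All numbering and criticism here refer to their working paper. We have not compared it with the journal version.) Three features separate the theorem from a textbook consistency result:

-*Estimated functions inside the likelihood* - The first-stage learners are uniformly consistent, but nothing limits their complexity.

-*Reuse of the data* - The likelihood is summed over all observations, including those that trained the learners. Its terms are therefore dependent.

-*An unbounded loss* - Prices have Gaussian tails, and the probit loss grows quadratically.

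Two observations deal with all three. First, a term of the likelihood sees the first stage only through six numbers. If every term takes its own worst case over small errors in those numbers, the resulting terms are independent again, whatever the learners did. Second, the loss is nonnegative. To rule out a wrong parameter, we therefore need an integrable upper bound only at the true one.

**Contributions:**

1. *A short proof of identification and consistency.* Appendices A–C prove parts a and b of the theorem under its Assumption 1, including the facts about the likelihood and the first stage on which they rest. We make explicit what the original proof uses tacitly: a relevant instrument, almost-sure identifiability and, for uniformity in the covariates, joint continuity (§3.2).

2. *A correction of the rate.* We do not prove the final clause of the theorem, because it is false.

   (a) An ordinary constant-effect model refutes it. Even $O_p(n^{-1/2})$ can fail under the original assumptions (§4).

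   (b) With two derivatives and nonsingular information, the error is $O_p(n^{-1/2}+\gamma_n)$, and neither term can be improved in general (§3.3 and §4).

**Managerial insights:** Residualizing the price does not make this estimator insensitive to first-stage bias. An assessment of its precision should account for the accuracy of the first stage as well as the sample size.

## 2. Literature review

We draw on two lines of work: consistency of maximum likelihood, and two-step estimation.

### 2.1. Consistency of maximum likelihood

The covering argument in Appendix C is due to Wald (1949); see also van der Vaart (1998, Theorem 5.14). Imposing integrability on one side of a log-likelihood difference goes back to Kiefer and Wolfowitz (1956). The closest short treatment we know is Chafaï and Concordet (2007), which also avoids uniform laws of large numbers. These results concern averages of a fixed criterion. To apply them here, one would first have to show that the plug-in estimator nearly maximizes the oracle likelihood, meaning the likelihood with the true nuisance values. Our modification removes that step by placing the first-stage errors inside Wald's infimum.

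### 2.2. Two-step estimation

The likelihood combines the control function of Rivers and Vuong (1988) with the residualization of Robinson (1988). Gong and Samaniego (1981) study likelihoods with a finite-dimensional plug-in. Chen et al. (2003) and Delsol and Van Keilegom (2020) allow estimated functions, under uniform convergence conditions that must be checked in each application.

Orthogonal scores reduce first-stage error to second order (Chernozhukov et al. 2018, Foster and Syrgkanis 2023). Gao and Hastie (2021) explain why Robinson's construction must be modified under a nonlinear link, and Proposition 2(ii) exhibits a related failure in the present model. Our rate proof is the classical Taylor argument, with the Hessian handled as in Newey and McFadden (1994, Lemma 4.3).

**2.2.1. Comparison with Alley et al. (2023)** Theirs is the only earlier proof of this theorem that we know. It dominates the likelihood over the whole parameter set and invokes a general theorem, built on a uniform law of large numbers, to show that the oracle estimator is consistent. It then compares the plug-in and oracle likelihoods uniformly and transfers consistency between their maximizers. Its first-stage lemma uses matrix perturbation theory and independence between folds.

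The proof below uses none of these steps. Its probabilistic tools are Chebyshev's inequality, monotone convergence and the ordinary law of large numbers. It also does not prove uniform convergence in disguise: in Proposition 2(iv), our argument gives parameter consistency although the empirical loss does not converge uniformly.

## 3. The two-stage probit estimator

The observations $W_i=(Y_i,X_i,T_i,Z_i)$, $i=1,\dots,n$, are independent copies of $W=(Y,X,T,Z)$, where

$$Y=\mathbf 1\{g(X)+\tau^*(X)T+\epsilon>0\},\qquad T=m(X)+\beta Z+v,\qquad Z=h(X)+u. \tag{1}$$

Here $Y$ records a sale, $T$ is the price and $X$ holds the covariates. The instrument $Z$ is scalar, as in the analysis of Alley et al. Given $X$, the vector $(\epsilon,v,u)$ is centered Gaussian with positive variances $1,\sigma_v^2,\sigma_u^2$. The correlation of $\epsilon$ and $v$ is $\rho^*$, and $u$ is independent of $(\epsilon,v)$. Put

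$$r(x)=\mathbb E[Y\mid X=x],\qquad q(x)=\mathbb E[T\mid X=x],\qquad R=T-q(X)=\beta u+v.$$

We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and set $\psi=-\log\Phi$ and $s=2Y-1$.

### 3.1. Method

The treatment effect is modeled as $t(\theta,\cdot)$, and the parameter is $\Theta=(\theta,\rho)$. In the next display only, regard $\eta=(r,q,h,\beta,\sigma_u,\sigma_v)$ as six free real variables with $0<r<1$ and $\sigma_v>0$. With $t=t(\theta,X)$, define

$$f(W,\Theta,\eta)=\frac{\Phi^{-1}(r)\,k+t\,(T-q)+\rho\,\{T-q-\beta(Z-h)\}/\sigma_v}{\sqrt{1-\rho^2}},\qquad k=\sqrt{1-\rho^2+(\rho+\sigma_vt)^2+\sigma_u^2\beta^2t^2}. \tag{2}$$

This is the index in equations (9)–(10) of Alley et al. It does not involve $Y$. The true nuisance vector at $x$ is $\eta^*(x)=(r(x),q(x),h(x),w)$, where $w=(\beta,\sigma_u,\sigma_v)$. Abbreviate $f_\Theta=f(W,\Theta,\eta^*(X))$. The following fact is theirs, and Appendix A reproves it.

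**PROPOSITION 1.** *In model (1), if $\tau^*=t(\theta^*,\cdot)$ and $|\rho^*|<1$, then $P(Y=1\mid X,T,Z)=\Phi(f_{\Theta^*})$, where $\Theta^*=(\theta^*,\rho^*)$.*

**Algorithm 1** (Alley et al.)

1. Split the sample at random into three equal parts. Fit $\hat r$ and $\hat q$ on the first, and $\hat h$ on the second.
2. On the third, regress $T-\hat q(X)$ on $Z-\hat h(X)$ through the origin. Let $\hat\beta$ be the slope. Let $\hat\sigma_u^2$ and $\hat\sigma_v^2$ be the mean squares of the regressor and the residual.
3. Put $\hat w=(\hat\beta,\hat\sigma_u,\hat\sigma_v)$ and $\hat\eta(x)=(\hat r(x),\hat q(x),\hat h(x),\hat w)$. Over the parameter set $\mathcal D_\Theta$, choose a minimizer $\hat\Theta=(\hat\theta,\hat\rho)$ of the negative log-likelihood
$$\hat L_n(\Theta)=\frac1n\sum_{i=1}^n\psi\big(s_i f(W_i,\Theta,\hat\eta(X_i))\big).$$
Return $\hat\rho$ and $\hat\tau=t(\hat\theta,\cdot)$.

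Under the assumptions below, $\hat L_n$ is defined and continuous with probability tending to one. Outside that event $\hat\Theta$ may be arbitrary.

Our proofs rest on writing the first-stage error as an argument of the loss. For small $e\in\mathbb R^6$, let

$$\ell(W,\Theta,e)=\psi\big(s f(W,\Theta,\eta^*(X)+e)\big),\qquad e_i=\hat\eta(X_i)-\eta^*(X_i).$$

Then

$$\hat L_n(\Theta)=\frac1n\sum_{i=1}^n\ell(W_i,\Theta,e_i). \tag{3}$$

### 3.2. Consistency of the estimator

The following two assumptions are those of Alley et al.

**Assumption 1**

*(a) (Finite Parameterization) $\tau^*=t(\theta^*,\cdot)$ for a known function $t$ and some $\theta^*\in\mathbb R^p$.*

*(b) (Compactness) $\Theta^*\in\mathcal D_\Theta$ and $X\in\mathcal D_X$, and both sets are compact.*

*(c) (Continuity) The functions $r,q,h$ are continuous, $0<r<1$, and $t$ is continuous in each of its two arguments.*

*(d) (Identifiability) Distinct values of $\theta$ give distinct functions $t(\theta,\cdot)$.*

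*(e) (Consistency of Estimation) $\gamma_n:=\sup_{x\in\mathcal D_X}\big(|\hat r-r|+|\hat q-q|+|\hat h-h|\big)(x)\xrightarrow{p}0$.*

**Assumption 2 (Rate of Convergence)** *For some $\delta>0$, $\gamma_n=o_p(n^{-1/(2+\delta)})$.*

We read Assumption 1 with three conventions, on which the original proof also relies.

- We have $|\rho|<1$ on $\mathcal D_\Theta$. Otherwise (2) is undefined.
- In (d), functions that agree at almost every $X$ count as equal, since no data can separate them. This is the pointwise condition when $\mathcal D_X$ is the support of $X$.
- The instrument is relevant: $\beta\ne0$. If $\beta=0$, then $f_\Theta=\Phi^{-1}(r(X))\sqrt{1+\kappa^2}+\kappa v/\sigma_v$ with $\kappa=(\rho+\sigma_vt)/\sqrt{1-\rho^2}$. Even a constant treatment effect then cannot be separated from $\rho$.

**LEMMA 1.** *Under Assumption 1, $\Delta_n:=\max_{i\le n}\|e_i\|=O_p(n^{-1/2}+\gamma_n)$. In particular, $\Delta_n\xrightarrow{p}0$.*

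Appendix B gives the proof. We measure the final error by

$$\mathcal E_n=\sup_{x\in\mathcal D_X}|\hat\tau(x)-\tau^*(x)|+|\hat\rho-\rho^*|.$$

**THEOREM 1.** *In model (1), under Assumption 1 with the conventions above:*

*a. The expected log-likelihood $\Theta\mapsto-\mathbb E\,\ell(W,\Theta,0)$ has $\Theta^*$ as its unique maximizer on $\mathcal D_\Theta$.*

*b. $\hat\Theta\xrightarrow{p}\Theta^*$. Hence $\hat\rho\xrightarrow{p}\rho^*$, and $\hat\tau(x)\xrightarrow{p}\tau^*(x)$ for every $x$. If $t$ is jointly continuous, then $\mathcal E_n\xrightarrow{p}0$.*

Appendix C gives the proof. The "minima" in the original part a should be read as a maximum of the log-likelihood. The original proof uses joint continuity when it maximizes $|t|$ over the product domain, and again when it passes from pointwise to uniform convergence. Proposition 2(iv) shows that separate continuity does not suffice for the uniform conclusion.

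*Remark.* Our proof uses continuity of $t$ in $x$ only to know that each $t(\theta,\cdot)$ is measurable and that $\tau^*$ is bounded. It uses joint continuity only to get $\sup_x|t(\theta,x)-\tau^*(x)|\to0$ as $\theta\to\theta^*$. It therefore also covers identifiable trees with fixed splits and unknown leaf values. Independence between folds is never used.

### 3.3. Rate of convergence

The original theorem goes on to assert that $\sqrt n\,\mathcal E_n\xrightarrow{p}0$ under Assumption 2. Its proof appeals to asymptotic normality, which gives tightness after scaling by $\sqrt n$ and not convergence to zero. Asymptotic normality also needs regularity that Assumption 1 does not supply. We add the usual conditions.

**Assumption 3 (Smoothness and Nonsingularity)** *On a closed ball $B$ centered at $\theta^*$, the function $t$ is defined and twice continuously differentiable in $\theta$. It and its first two $\theta$-derivatives are bounded on $B\times\mathcal D_X$. The matrix $\mathbb E[\nabla_\theta t(\theta^*,X)\nabla_\theta t(\theta^*,X)^\top]$ is nonsingular.*

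**THEOREM 2.** *Under Assumptions 1 and 3, both $\|\hat\Theta-\Theta^*\|$ and $\mathcal E_n$ are $O_p(n^{-1/2}+\gamma_n)$. They are therefore $o_p(n^{-1/(2+\delta)})$ if Assumption 2 also holds, and $O_p(n^{-1/2})$ if $\gamma_n=O_p(n^{-1/2})$.*

Appendix D gives the proof. The point $\Theta^*$ may lie on the boundary of $\mathcal D_\Theta$.

## 4. Testing the statement: counterexamples

The next result explains why the rate had to change, and why neither Assumption 3 nor joint continuity can simply be dropped.

**PROPOSITION 2.** *Each of the following occurs for some instance of model (1) and some first-stage estimators satisfying Assumption 1.*

*(i) Assumption 3 holds and $\gamma_n=0$, but $\sqrt n\,\mathcal E_n$ does not tend to zero in probability.*

*(ii) Assumption 3 holds, $\gamma_n$ equals any prescribed positive sequence $b_n\to0$ with $\sqrt n\,b_n\to\infty$, and $P(\mathcal E_n\ge c_0b_n)\to1$ for some $c_0>0$.*

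*(iii) The function $t$ is jointly continuous and $\gamma_n=0$, but $P(\mathcal E_n>1/(2\log n))\ge1/2-3/n$.*

*(iv) The function $t$ is only separately continuous and $\gamma_n=0$, but $P(\mathcal E_n\ge1/2)\ge1/2$ at every sample size. Moreover, $\sup_\Theta|\hat L_n(\Theta)-\mathbb E\,\ell(W,\Theta,0)|=\infty$ almost surely.*

Appendix E gives the proof. Part (i) refutes the original rate however fast the first stage is assumed to converge. In part (ii), the choice $b_n=n^{-1/2}\log n$ satisfies Assumption 2 for every $\delta>0$, yet $\sqrt n\,\mathcal E_n\xrightarrow{p}\infty$. Part (iii) shows that Assumptions 1 and 2 alone give no polynomial rate.

## 5. Conclusions and Discussions

Consistency of the two-stage estimator follows from one covering argument, once the first-stage errors are treated as six more coordinates of the loss. The original $o_p(n^{-1/2})$ rate is false. For smooth models with nonsingular information, the correct order is the larger of the parametric error and the first-stage error. A general root-$n$ guarantee with slower learners would require a different estimator or more information about the learners.

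## References

Alley M, Biggs M, Hariss R, Herrmann C, Li ML, Perakis G (2023) Pricing for heterogeneous products: Analytics for ticket reselling. *Manufacturing & Service Operations Management* 25(2):409–426. Working paper: SSRN 3360622.

Chafaï D, Concordet D (2007) On the strong consistency of asymptotic M-estimators. *Journal of Statistical Planning and Inference* 137:2774–2783. arXiv:math/0507102.

Chen X, Linton O, Van Keilegom I (2003) Estimation of semiparametric models when the criterion function is not smooth. *Econometrica* 71(5):1591–1608.

Chernozhukov V, Chetverikov D, Demirer M, Duflo E, Hansen C, Newey W, Robins J (2018) Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* 21(1):C1–C68.

Delsol L, Van Keilegom I (2020) Semiparametric M-estimation with non-smooth criterion functions. *Annals of the Institute of Statistical Mathematics* 72:577–605.

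Foster DJ, Syrgkanis V (2023) Orthogonal statistical learning. *The Annals of Statistics* 51(3):879–908.

Gao Z, Hastie T (2021) Estimating heterogeneous treatment effects for general responses. arXiv:2103.04277.

Gong G, Samaniego FJ (1981) Pseudo maximum likelihood estimation: Theory and applications. *The Annals of Statistics* 9(4):861–869.

Kiefer J, Wolfowitz J (1956) Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics* 27:887–906.

Newey WK, McFadden D (1994) Large sample estimation and hypothesis testing. *Handbook of Econometrics*, volume 4, 2111–2245 (North Holland).

Rivers D, Vuong QH (1988) Limited information estimators and exogeneity tests for simultaneous probit models. *Journal of Econometrics* 39(3):347–366.

Robinson PM (1988) Root-N-consistent semiparametric regression. *Econometrica* 56(4):931–954.

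van der Vaart AW (1998) *Asymptotic Statistics* (Cambridge University Press).

Wald A (1949) Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* 20:595–601.

## Appendix A: Proof of Proposition 1

Put $\mu=g(X)+\tau^*(X)q(X)$, so that $Y=\mathbf 1\{\mu+\tau^*(X)R+\epsilon>0\}$. Given $X$, the variable $\tau^*(X)R+\epsilon$ is centered normal with variance $k^2$, where $k$ is evaluated at the true values. Hence $r(X)=\Phi(\mu/k)$, that is, $\mu=k\,\Phi^{-1}(r(X))$.

Also $\epsilon=\rho^*v/\sigma_v+\tilde\epsilon$, where $\tilde\epsilon\sim N(0,1-\rho^{*2})$ is independent of $(X,u,v)$. Integrating out $\tilde\epsilon$ gives the claim. ∎

## Appendix B: Proof of Lemma 1

Let $V_i=(u_i,R_i)^\top$ and $\hat V_i=(Z_i-\hat h(X_i),\,T_i-\hat q(X_i))^\top$. Since $\|\hat V_i-V_i\|\le\gamma_n$,

$$\|\hat V_i\hat V_i^\top-V_iV_i^\top\|\le2\gamma_n\|V_i\|+\gamma_n^2.$$

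Let $\hat\Sigma$ be the average of $\hat V_i\hat V_i^\top$ over the third fold, and let $\Sigma=\mathbb E[V_1V_1^\top]$. The display and Chebyshev's inequality give $\hat\Sigma-\Sigma=O_p(n^{-1/2}+\gamma_n)$. Now $\hat w=G(\hat\Sigma)$ and $w=G(\Sigma)$, where

$$G(A)=\Big(A_{12}/A_{11},\ \sqrt{A_{11}},\ \sqrt{A_{22}-A_{12}^2/A_{11}}\Big).$$

The map $G$ is smooth near $\Sigma$ because $\sigma_u,\sigma_v>0$. So $\hat w-w=O_p(n^{-1/2}+\gamma_n)$. Finally, $\Delta_n\le\gamma_n+\|\hat w-w\|$. ∎

## Appendix C: Proof of Theorem 1

Fix $c>0$ smaller than each of $\min r$, $\min(1-r)$ and $\sigma_v$. For $\Theta\in\mathcal D_\Theta$ and $\|e\|\le c$, define the excess loss

$$d(W,\Theta,e)=\ell(W,\Theta,e)-\ell(W,\Theta^*,e).$$

It is continuous in $(\Theta,e)$. Put $M=1+|u|+|v|$, and let $C$ denote constants. We show three things:

1. The excess loss is at least $-CM^2$, which is integrable.
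2. $\mathbb E\,d(W,\Theta,0)\in(0,\infty]$ for every $\Theta\ne\Theta^*$. This is part a.
3. These two facts imply part b.

**Proof of 1** The function $\tau^*$ is bounded. So, by (2), $|f(W,\Theta^*,\eta^*(X)+e)|\le CM$ for $\|e\|\le c$. The inequality $\Phi(z)\ge\int_{-|z|-1}^{-|z|}\phi\ge\phi(|z|+1)$ gives $\psi(z)\le2+z^2$. Hence $\ell(W,\Theta^*,e)\le CM^2$, while $\ell(W,\Theta,e)\ge0$.

**Proof of 2** Let $\Lambda=\Phi(sf_\Theta)/\Phi(sf_{\Theta^*})$. By Proposition 1,

$$\mathbb E[\Lambda\mid X,T,Z]=\Phi(f_\Theta)+\Phi(-f_\Theta)=1.$$

We have $d(W,\Theta,0)=-\log\Lambda\ge1-\Lambda$, with equality only at $\Lambda=1$. Its mean is therefore positive unless $f_\Theta=f_{\Theta^*}$ almost surely.

Suppose that this equality holds. For fixed $X$, the index is affine in $(R,v)$:

$$f_\Theta=\frac{\Phi^{-1}(r(X))\,k}{\sqrt{1-\rho^2}}+\frac{t(\theta,X)}{\sqrt{1-\rho^2}}\,R+\frac{\rho}{\sigma_v\sqrt{1-\rho^2}}\,v. \tag{4}$$

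Since $\beta\ne0$, the pair $(R,v)$ has a density on the plane given $X$. So the coefficients at $\Theta$ and $\Theta^*$ agree almost surely. The coefficient of $v$ is strictly increasing in $\rho$, which gives $\rho=\rho^*$. The coefficient of $R$ then gives $t(\theta,X)=t(\theta^*,X)$ almost surely, so $\theta=\theta^*$.

**Proof of 3** For $\Theta\ne\Theta^*$ and $0<a\le c$, let

$$d_{\Theta,a}(W)=\inf\big\{d(W,\Theta',e):\ \Theta'\in\mathcal D_\Theta,\ \|\Theta'-\Theta\|<a,\ \|e\|<a\big\}.$$

By continuity, the infimum can be taken over a countable dense set, so it is measurable. It increases to $d(W,\Theta,0)$ as $a\downarrow0$. By 1, 2 and monotone convergence, there is a radius $a(\Theta)$ for which its mean is positive, possibly infinite.

Fix $\zeta>0$. Cover the compact set $K=\{\Theta\in\mathcal D_\Theta:\|\Theta-\Theta^*\|\ge\zeta\}$ by finitely many open balls with centers $\Theta_j\in K$ and radii $a_j=a(\Theta_j)$. By Lemma 1, $\Delta_n<\min_ja_j$ with probability tending to one. On that event, (3) gives

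$$\inf_{\Theta\in K}\hat L_n(\Theta)-\hat L_n(\Theta^*)\ \ge\ \min_j\frac1n\sum_{i=1}^nd_{\Theta_j,a_j}(W_i).$$

The right side contains no estimated quantity. It is the minimum of finitely many i.i.d. averages with positive means, so it is positive with probability tending to one. Since $\hat\Theta$ minimizes $\hat L_n$, it follows that $P(\hat\Theta\in K)\to0$.

Thus $\hat\Theta\xrightarrow{p}\Theta^*$, and continuity in $\theta$ gives $\hat\tau(x)\xrightarrow{p}\tau^*(x)$ for each $x$. A jointly continuous $t$ is uniformly continuous on its compact domain, so in that case $\mathcal E_n\xrightarrow{p}0$. ∎

## Appendix D: Proof of Theorem 2

We bound the derivatives of the loss, control the gradient and Hessian of $\hat L_n$, and apply Taylor's formula.

**Derivative bounds** We have $\psi'=-\phi/\Phi$ and $\psi''(z)=\frac{\phi(z)}{\Phi(z)}\big(z+\frac{\phi(z)}{\Phi(z)}\big)$. For a standard normal $N$,

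$$z+\frac{\phi(z)}{\Phi(z)}=\mathbb E[z-N\mid N\le z]>0,\qquad 1-\psi''(z)=\operatorname{Var}(N\mid N\le z)>0. \tag{5}$$

Thus $0<\psi''<1$. Since $\psi'(0)=-\sqrt{2/\pi}$, also $|\psi'(z)|\le1+|z|$.

Restrict $\Theta$ to a small ball about $\Theta^*$, and let $\|e\|\le c$. The index is affine in $(u,v)$. By Assumption 3, its coefficients and their first two derivatives in $(\Theta,e)$ are bounded. So the first two derivatives of $\ell$ in $(\Theta,e)$ are continuous and bounded by $CM^2$.

From now on, $f$ and its derivatives are evaluated at $(\Theta^*,e=0)$. By Proposition 1,

$$\mathbb E[s\psi'(sf)\mid X,T,Z]=-\phi(f)+\phi(-f)=0. \tag{6}$$

**The gradient** The vector $\nabla_\Theta\ell(W,\Theta^*,0)=s\psi'(sf)\nabla_\Theta f$ has finite variance, and it has mean zero by (6). Replacing $0$ by $e_i$ changes the $i$th such vector by at most $CM_i^2\Delta_n$ when $\Delta_n\le c$. Lemma 1 therefore gives

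$$\nabla\hat L_n(\Theta^*)=O_p(n^{-1/2}+\gamma_n). \tag{7}$$

**The Hessian** Let $\nabla^2\ell$ be the Hessian in $(\Theta,e)$. By dominated convergence, its oscillation over $\{\|\Theta-\Theta^*\|\le a,\ \|e\|\le a\}$ has mean tending to zero as $a\downarrow0$. Apply the law of large numbers to this oscillation and to $\nabla^2\ell(W,\Theta^*,0)$. Whenever $\bar\Theta\xrightarrow{p}\Theta^*$ and $\max_i\|\bar e_i\|\xrightarrow{p}0$, we obtain

$$\frac1n\sum_{i=1}^n\nabla^2\ell(W_i,\bar\Theta,\bar e_i)\xrightarrow{p}\mathbb E\big[\psi''(sf)\,\nabla f\,\nabla f^\top\big]. \tag{8}$$

The term containing $\nabla^2f$ has vanished by (6).

The $\Theta$-block of this limit is positive definite. Indeed, suppose that $\alpha^\top\nabla_\theta f+\alpha_0\,\partial_\rho f=0$ almost surely. By (4), the coefficient of $v$ in this expression is $\alpha_0(1-\rho^{*2})^{-3/2}/\sigma_v$, so $\alpha_0=0$. The coefficient of $R$ then gives $\alpha^\top\nabla_\theta t(\theta^*,X)=0$ almost surely, so $\alpha=0$ by Assumption 3. Let $\lambda>0$ be the least eigenvalue of the block.

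**Conclusion** By Theorem 1, Taylor's formula and (8), with probability tending to one,

$$0\ge\hat L_n(\hat\Theta)-\hat L_n(\Theta^*)\ge-\|\nabla\hat L_n(\Theta^*)\|\,\|\hat\Theta-\Theta^*\|+\frac\lambda4\|\hat\Theta-\Theta^*\|^2.$$

Together with (7), this gives the rate for $\hat\Theta$. Since $\nabla_\theta t$ is bounded, $\mathcal E_n\le C\|\hat\Theta-\Theta^*\|$ whenever $\hat\theta\in B$. ∎

## Appendix E: Proof of Proposition 2

In every example take $m=h=0$, $\rho^*=0$, $\sigma_u=1$ and $\beta=\sigma_v=1/\sqrt2$. Then $q=0$, and $T$ is standard normal and independent of $(X,\epsilon)$. Take $\hat q=\hat h=0$. The covariate is uniform on $[0,1]$, except in (iii).

In (i), (iii) and (iv), also take $g=\tau^*=0$, $\theta^*=0$ and $\hat r=r=1/2$. Then $\gamma_n=0$. The variables $N_i=s_iT_i$ are independent standard normals, independent of the covariates, and

$$\hat L_n(\theta,0)=\frac1n\sum_{i=1}^n\psi\big(t(\theta,X_i)N_i\big). \tag{9}$$

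In (i) and (ii), let $t(\theta,x)=\theta$ and $\mathcal D_\Theta=[-2,2]\times[-\frac12,\frac12]$, so Assumption 3 holds. The true parameter will be interior. By Theorem 1, $\partial_\theta\hat L_n(\hat\Theta)=0$ with probability tending to one. The bound $CM^2$ on second derivatives and the law of large numbers then give, with probability tending to one,

$$|\partial_\theta\hat L_n(\Theta^*)|\le C\|\hat\Theta-\Theta^*\|\le C\mathcal E_n. \tag{10}$$

**Proof of (i)** By (9), $\sqrt n\,\partial_\theta\hat L_n(\Theta^*)=\psi'(0)\,n^{-1/2}\sum_iN_i$. This has law $N(0,2/\pi)$ for every $n$, so (10) rules out $\sqrt n\,\mathcal E_n\xrightarrow{p}0$.

**Proof of (ii)** Take $\theta^*=1$, and let $g$ be a constant $\mu$ chosen below. Then $r=\Phi(\mu/\sqrt2)$. Set $\hat r=r+b_n$. The estimate $\hat w$ does not use $\hat r$, so Appendix B gives $\hat w-w=O_p(n^{-1/2})$. Every $e_i$ equals $(b_n,0,0,\hat w-w)$. The mean value theorem in $e$, with (6) and (8), gives

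$$\partial_\theta\hat L_n(\Theta^*)=(J+o_p(1))\,b_n,\qquad J=\mathbb E[\psi''(sf)\,\partial_\theta f\,\partial_rf].$$

By (10), it suffices to choose $\mu$ so that $J\ne0$.

Here $f=\mu+T$ and $\partial_\theta f=\mu/2+T$, and $\partial_rf$ is a positive constant. Also

$$\mathbb E[\psi''(sf)\mid X,T,Z]=\omega(f),\qquad\omega(z)=\frac{\phi(z)^2}{\Phi(z)\Phi(-z)}\in(0,1).$$

Put $A(\mu)=\int\omega(z)\phi(z-\mu)\,dz$. Then $J$ is a positive multiple of $A'(\mu)+\mu A(\mu)/2$, and hence of the derivative of $\exp(\mu^2/4)A(\mu)$. By (5) at $-z$, we have $\omega(z)/\phi(z)\ge\phi(z)/\Phi(-z)>z$. Completing the square gives

$$\exp(\mu^2/4)A(\mu)=\frac1{2\pi}\int\frac{\omega(z)}{\phi(z)}\exp\big(-(z-\mu/2)^2\big)\,dz\ge\frac{\mu}{4\sqrt\pi}.$$

This function is unbounded, so its derivative is nonzero at some $\mu$.

**Proof of (iii)** Let $t(\theta,x)=\max(\theta-x,0)$ and $\mathcal D_\Theta=[0,1]\times\{0\}$, so that $\mathcal E_n=\hat\theta$. Let $P(X\le x)=\exp(1-1/x)$ for $0<x\le1$. This law has support $[0,1]$, and Assumption 1 holds.

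Let $X_j$ be the smallest observed covariate. The function (9) is constant on $[0,X_j]$, and its right derivative at $X_j$ is $\psi'(0)N_j/n$. This is negative with probability $1/2$, in which case $\hat\theta>X_j$. Finally,

$$P\big(X_j\le1/(2\log n)\big)\le n\exp(1-2\log n)\le3/n.$$

**Proof of (iv)** Let $\mathcal D_\Theta=[0,1]\times\{0\}$ and $t(\theta,x)=\theta x/(\theta^4+x^4)$, with $t(0,0)=0$. This variant of a textbook example is separately continuous. It is identifiable, because $t(0,\cdot)=0$ and the slope of $t(\theta,\cdot)$ at $x=0$ is $\theta^{-3}$ for $\theta>0$.

The right derivative of (9) at $\theta=0$ is $\psi'(0)\,n^{-1}\sum_iN_i/X_i^3$, which is negative with probability $1/2$. In that case $\hat\theta>0$, and

$$\mathcal E_n\ge t(\hat\theta,\hat\theta)=1/(2\hat\theta^2)\ge1/2.$$

For the last assertion, note that $\psi(z)\ge z^2/2$ for $z\le0$, and that $t(\theta,x)\ge1/(17\theta^2)$ for $\theta\le x\le2\theta$. Hence, for $0<\theta\le1/2$,

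$$\mathbb E\,\ell(W,(\theta,0),0)\ge\tfrac14\,\mathbb E\,t(\theta,X)^2\ge\frac1{4\cdot17^2\,\theta^3}.$$

The expected loss is thus unbounded on $\mathcal D_\Theta$, whereas $\hat L_n$ is continuous on this compact set and therefore bounded. ∎
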